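# When Is Feedback a Mixture of DAGs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can be modeled with a mixture of directed acyclic graphs (DAGs), in which every sample is acyclic and cycles appear only when the DAGs are superimposed. We ask when one such mixture reproduces a true feedback system exactly, under observation and under every hard intervention. We prove that it does so whenever the mechanisms are weaker than a threshold that depends on neither the number of variables nor the number of cycles. For nonparametric structural equation models whose interactions involve at most $d$ parents, the critical strength lies between $1/(18d)$ and $1/(d+1)$. It equals $1/2$ for phase-coupled networks. We also cover non-stationary discrete dynamics. Hard interventions therefore cannot show that any individual has a weak feedback loop. Shift interventions can, because every mixture of DAGs obeys a conservation law that feedback violates.

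## 1 Introduction

Feedback occurs when variables cause each other. Thyroid stimulating hormone (TSH), for example, raises the level of T4, and T4 lowers the level of TSH. Most tools of causal inference assume a directed acyclic graph (DAG), so they cannot describe such a system directly.

Strobl [1] proposed to replace the cycle with a *mixture of DAGs*. Some samples follow TSH $\to$ T4, others follow T4 $\to$ TSH, and a hidden variable $T$ decides which. The union of the DAGs, called the *fused graph*, then contains the cycle. Strobl's algorithm learns causal relations in the fused graph from observational data.

The proposal assumes that a feedback system can be written as a mixture of DAGs. We investigate that assumption. Matching the observational distribution is easy, since any distribution factorizes over a complete DAG. A causal model must also predict experiments. We therefore ask for a single mixture, built from edges of the true graph, that returns the correct joint distribution under all hard interventions at once.

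The question also has a practical reading. Suppose that one trial finds an effect of $X_1$ on $X_2$ and another finds an effect of $X_2$ on $X_1$. Does any patient have a feedback loop, or does causation run one way in some patients and the other way in the rest?

We show that the answer depends on the *strength* of the mechanisms, which measures how far the parents of a variable can move its distribution. Every system below a critical strength is exactly a mixture of DAGs, and some systems above it are not:

| Systems | Experiments | Critical strength |
|---|---|---|
| Interactions of at most $d$ parents | all | between $1/(18d)$ and $1/(d+1)$ |
| Pairwise interactions | all | between $1/4$ and $1/2$ |
| Pairwise interactions | those that open every loop | exactly $1/2$ |
| Phase-coupled networks | all | exactly $1/2$ |

The lower bounds hold on every directed graph, including graphs with hubs and overlapping cycles.

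Section 2 reviews related work, and Section 3 gives the definitions. We state the representation theorems in Section 4. Section 5 shows where they stop and how shift interventions detect weak feedback. Section 6 concludes. All proofs appear in the Appendix.

## 2 Related Work

Spirtes [2], Strobl [1] and Saeed et al. [3] derived Markov properties for mixtures of DAGs. Varıcı et al. [4] learn the fused graph from interventions, and we use their convention that an intervention acts on every component. These papers take the mixture as given. To our knowledge, no earlier result represents a general class of feedback systems as mixtures under intervention.

Feedback is usually defined by cyclic structural equations [5, 6] or by a stochastic process that updates one variable at a time [7, 8]. Acyclification turns a cyclic model into an acyclic one with the same observational distribution, but it does not preserve interventions inside a cycle [6].

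Physicists have derived inequalities for mixtures of causal orders [9, 10]. Proposition 1(a) is their cycle inequality in our setting, and Proposition 1(b) uses the same argument. These are necessary conditions. Our main contribution is the sufficient conditions.

The closest technique comes from the theorem of Bakshi et al. [11] that quantum Gibbs states are unentangled at high temperature. Kiani [12] proves such a result by adding a multiple of the identity to each connected term of an expansion and showing that the leftover coefficients are positive. We follow this plan of adding and absorbing. Our absorption step adapts the induction behind the Lovász local lemma [13, 14], and our tree counts are standard in cluster expansions. Two ingredients are specific to causal models. Lemma 1 breaks loops using only true edges. Lemma 2 runs the induction on ordered products of causal models, which removes any restriction on out-degrees from Theorem 1.

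Rothenhäusler et al. [15] use shift interventions to learn linear cyclic models. Theorem 5 instead tests for feedback against arbitrary hidden heterogeneity. It rests on the familiar fact that triangular shifts preserve volume.

## 3 Background

### 3.1 Terminology

Let $V=\{1,\dots,p\}$ index the variables. Let $\mathbb G$ be a directed graph on $V$, possibly cyclic but without self-loops, with parent sets $\mathrm{Pa}(i)$.

An *experiment* leaves a set $S\subseteq V$ *free*, holds the other variables at values $x_{V\setminus S}$, and records $X_S$. Passive observation is the case $S=V$. The experiment is *loop-opening* if $S$ contains no directed cycle of $\mathbb G$. We identify a system with its laws $Q_S(dx_S\mid x_{V\setminus S})$ in all experiments.

**Definition 1.** A system is a *mixture of DAGs* if there are a random variable $T$ with law $\rho$, DAGs $\mathbb G^t$ and Markov kernels $f_{t,i}$, all measurable in $t$, such that in every experiment

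$$Q_S(dx_S\mid x_{V\setminus S})=\int\prod_{i\in S}f_{t,i}(dx_i\mid x_{\mathrm{Pa}_t(i)})\,\rho(dt).\tag{1}$$

Here $\mathrm{Pa}_t(i)$ is the parent set in $\mathbb G^t$. The mixture lies *within* $\mathbb G$ if every $\mathbb G^t$ is a subgraph of $\mathbb G$.

As in [1], $T$ may affect many mechanisms. The definition also covers DAGs with hidden variables, because we can move their noise into $T$ and substitute their equations. If a mixture lies within $\mathbb G$ and each $Q_{\{i\}}$ depends on every parent of $i$, then its fused graph is exactly $\mathbb G$.

### 3.2 Probabilistic Interpretation

We write each mechanism as a *reference law* $\nu_i$ plus *terms* $(i,A)$, indexed by nonempty sets $A\subseteq\mathrm{Pa}(i)$. Each term has a *weight* $w_{i,A}$, and we omit terms of weight zero. The *order* is the largest $|A|$, so it never exceeds the in-degree. The *strength* is

$$\max_i\sum_Aw_{i,A}.$$

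**Structural equation models (SEMs).** The variables are real, and $\nu_i$ has distribution function $N_i$ and a positive continuous density $n_i$. The mechanism of $X_i$ has distribution function

$$F_i(x_i\mid x_{\mathrm{Pa}(i)})=N_i(x_i)+\sum_A\phi_{i,A}(x_i,x_A),\qquad w_{i,A}=\sum_{j\in A\cup\{i\}}\sup_x\frac{|\partial_j\phi_{i,A}(x)|}{n_i(x_i)}.$$

Each $\phi_{i,A}$ is continuously differentiable and vanishes as $x_i\to\pm\infty$. The free variables solve $X_i=F_i^{-1}(\varepsilon_i\mid X_{\mathrm{Pa}(i)})$, where the $\varepsilon_i$ are independent and uniform on $(0,1)$.

We assume a strength $\alpha<1$. Then $\partial_iF_i>0$ and $\sum_{j\ne i}|\partial_jF_i|\le\alpha\,\partial_iF_i$. The equations therefore form a contraction in the maximum norm, and every experiment has a unique solution. A change of variables gives its density with respect to $\nu_S=\prod_{i\in S}\nu_i$:

$$q_S(x)=\det\big(\partial_jF_i/n_i\big)_{i,j\in S}.\tag{2}$$

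The determinant is positive by diagonal dominance.

**Phase networks.** The variables lie on the circle $\mathbb R/\mathbb Z$, as in models of coupled biological clocks. They solve

$$X_i=\varepsilon_i+\sum_{j\in\mathrm{Pa}(i)}\psi_{ij}(X_j-X_i),$$

with independent uniform errors and periodic, continuously differentiable $\psi_{ij}$. We set $w_{i,\{j\}}=\sup|\psi_{ij}'|$. Below strength $1/2$, the equations lift to a contraction on $\mathbb R^S$. Equation (2) then holds with $n_i=1$ and $F_i=x_i-\sum_j\psi_{ij}(x_j-x_i)$.

**Dynamic networks.** Each variable takes finitely many values, at least two, and $\nu_i$ has full support. Free variables start as independent draws from the $\nu_i$, and the others are held fixed throughout. A *schedule* gives each variable finitely many update times. Different variables may be updated simultaneously. An update $u$ of a free variable $i$ draws the new value $y$ with probability

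$$\nu_i(y)\Big(1+\sum_A\theta_{u,A}(y;x_{A\cup\{i\}})\Big),$$

where $x$ is the state just before the update. We require $\sum_y\nu_i(y)\theta_{u,A}=0$ and $|\theta_{u,A}|\le w_{i,A}$. The mechanism may change from one update to the next. We record the final state.

Finally, let $r\ge1$ be such that each $\nu_i$ has an event with probability in $[\frac1{1+r},\frac r{1+r}]$. We can take $r=1$ for continuous laws and fair coins.

## 4 Weak Feedback

### 4.1 General Case

Our main result only restricts the influence that each variable receives.

**Theorem 1.** *Consider an SEM with graph $\mathbb G$. Suppose that, for some $d\ge1$, every variable $i$ on a cycle satisfies*

$$\sum_A\Big(1+\frac1d\Big)^{|A|}w_{i,A}\le\frac1{6d+3}.\tag{3}$$

*The other variables may have arbitrary mechanisms. Then the SEM is a mixture of DAGs within $\mathbb G$. In particular, this holds for every SEM of order at most $d$ and strength at most $1/(18d)$, where $d$ is a positive integer.*

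The proof uses one mixture variable for each strongly connected component that contains a cycle. These variables are mutually independent, and each acts only on its own component, as in the multivariate framework of [1].

Additive noise models provide a concrete case.

**Corollary 1.** *Let $X_i=g_i(X_{\mathrm{Pa}(i)})+e_i$, where each variable has at most $d$ parents, each $g_i$ is continuously differentiable, and the errors are independent with 1-Lipschitz log-densities. If*

$$\sup|g_i|+\sum_j\sup|\partial_jg_i|\le\frac1{19d}\quad\text{for all }i,$$

*then the model is a mixture of DAGs within its graph.*

Logistic, Laplace and suitably scaled Student errors qualify. Gaussian errors do not.

### 4.2 Pairwise Case

We obtain better constants at order one, where a variable may still have any number of parents.

**Theorem 2.**

*(a) An SEM of order one and strength at most $1/4$ is a mixture of DAGs within $\mathbb G$.*

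*(b) An SEM of order one and strength at most $1/2$ agrees with a finite mixture of DAGs within $\mathbb G$ in all loop-opening experiments.*

*(c) A phase network of strength below $1/2$ is a finite mixture of DAGs within $\mathbb G$.*

For two variables with weights $1/2$, the mixture in (b) places probability $1/2$ on each of $X_1\to X_2$ and $X_2\to X_1$. This is the decomposition proposed for the thyroid loop in [1].

### 4.3 Dynamic Case

We next consider a process that evolves over time and is measured once. The condition now also bounds the influence that each variable sends.

**Theorem 3.** *Suppose that a dynamic network with graph $\mathbb G$ satisfies*

$$\sum_{(i,A):\,j\in A\cup\{i\}}(18r)^{|A|+1}w_{i,A}\le1\quad\text{for every }j.\tag{4}$$

*Then it is a mixture of DAGs within $\mathbb G$ for every schedule. The same holds for an independent random schedule and for any limit of such systems.*

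Random schedules cover unknown measurement times, and limits cover equilibria.

For example, let $X_i\in\{-1,1\}$ be redrawn with mean $\tanh(\sum_jJ_{ij}x_j)$. Suppose that all absolute row and column sums of $J$ are at most $\beta$. The Taylor coefficients of $\tan$ dominate those of $\tanh$, so the left side of (4) is at most $18[\tan(18\beta)+18\beta\sec^2(18\beta)]$. Hence $\beta\le1/700$ suffices on every graph. We have not optimized this constant.

### 4.4 Strategy

A natural attempt lets each variable pick one of its terms at random. The resulting graph can contain cycles, and in a large network it may contain many. Discarding those graphs changes the distribution, so we repair them instead.

We expand the system into signed local pieces. Each piece becomes a multiple of a mixture of DAGs once we add enough of the empty DAG to it (Lemma 1). We then show that a weak system contains enough of the empty DAG to pay for all repairs at once (Lemma 2).

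## 5 Detecting Feedback

### 5.1 Hard Interventions

Consider any test of the hypothesis that every individual follows a DAG. Allow any number of independent individuals, each measured once, and any adaptive choice of experiments. The test has power at most its size against every system covered by Theorem 1, 2(a), 2(c) or 3, because a mixture of DAGs generates identically distributed data.

Strong feedback behaves differently. Leave only $X_i$ free, choose two values $x_j^{\pm}$ for each $j$ in a set $A\not\ni i$, and fix all remaining variables. For a function $|h|\le1$, define the *contrast*

$$\Delta_i(A)=2^{-|A|}\sum_{s\in\{\pm1\}^A}\Big(\prod_{j\in A}s_j\Big)\,\mathbb E\big[h(X_i)\mid\mathrm{do}(x^s)\big].$$

Each contrast below may use its own function and values.

**Proposition 1.** *Every mixture of DAGs satisfies the following.*

*(a) $\sum_{k=1}^{\ell}\Delta_{i_k}(\{i_{k-1}\})\le\ell-1$ for distinct $i_1,\dots,i_\ell$, where $\ell\ge2$ and $i_0=i_\ell$.*

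*(b) $\sum_{i\in B}\Delta_i(B\setminus\{i\})\le1$ for every $B\subseteq V$.*

These inequalities give the upper bounds in the Introduction. The counterexamples rule out all mixtures, whether or not they lie within $\mathbb G$.

**Theorem 4.** *Experiments with one free variable distinguish each of the following from every mixture of DAGs:*

*(a) some SEM of order $d$ and strength at most $\alpha$, for any integer $d\ge1$ and any $\alpha\in(\frac1{d+1},1)$;*

*(b) some uniquely solvable phase network of strength at most $\alpha$, for any $\alpha\in(\frac12,1)$;*

*(c) every linear model $X_i=\sum_{j\ne i}b_{ij}X_j+e_i$ whose graph has a cycle.*

Part (c) uses interventions of unbounded size, which make every nonzero linear effect strong.

The mixtures in Section 4 may use exponentially many DAGs. This cannot be avoided.

**Proposition 2.** *Take $k$ independent two-variable loops in which every edge has a contrast equal to $\Delta\in(0,1)$. Any mixture that reproduces them uses at least $(1-\Delta)^{-k}$ distinct DAGs.*

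### 5.2 Shift Interventions

A *shift* $s\in\mathbb R^S$ adds $s_i$ to the output of each free mechanism, much as a hormone supplement adds to the body's own production. Unlike a hard intervention, it leaves the loop closed. Fix $x_{V\setminus S}$, write $P_s$ for the shifted law, and define

$$\Lambda_S(W)=\int_{\mathbb R^S}P_s(X_S\in W)\,ds.$$

**Theorem 5.**

*(a) In every mixture of DAGs with real variables, $\Lambda_S$ is Lebesgue measure.*

*(b) Let $X_i=g_i(X_{\mathrm{Pa}(i)},\varepsilon_i)$ with independent errors. Suppose that $g_i$ is continuously differentiable in $x$, with $\sum_j|\partial_jg_i|\le\alpha<1$. Put $\bar J_{ij}(x)=\mathbb E\,\partial_jg_i(x,\varepsilon_i)$. Then*

$$\Lambda_S(dx_S)=\det\big(I-\bar J_{SS}(x)\big)\,dx_S.$$

*If the nonzero entries of $\bar J(x)$ form a directed cycle at some $x$, then no mixture of DAGs reproduces all the shifted experiments.*

For two variables, the density of $\Lambda_V$ is one minus the loop gain $\bar J_{12}\bar J_{21}$. Shifts thus separate arbitrarily weak feedback from any amount of hidden heterogeneity.

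## 6 Conclusion

We showed that a mixture of DAGs is an exact causal model of weak feedback in networks of any size, and that its fused graph can be taken to be the true cyclic graph. The critical strength has order $1/d$, and it equals $1/2$ in two pairwise settings. Hard interventions cannot separate weak feedback from acyclic heterogeneity, but shifts can.

We did not determine the exact critical strength for general SEMs, and Corollary 1 remains open for Gaussian errors. We also do not claim that our mixtures satisfy the faithfulness assumption of [1].

## References

1. E. V. Strobl. Causal discovery with a mixture of DAGs. arXiv:1901.09475, 2019.
2. P. Spirtes. Conditional independence in directed cyclic graphical models representing feedback or mixtures. Technical report, Carnegie Mellon University, 1994.
3. B. Saeed, S. Panigrahi, C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. ICML, 2020.
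4. B. Varıcı, D. Katz, D. Wei, P. Sattigeri, A. Tajer. Interventional causal discovery in a mixture of DAGs. NeurIPS, 2024.
5. P. Spirtes. Directed cyclic graphical representations of feedback models. UAI, 1995.
6. S. Bongers, P. Forré, J. Peters, J. M. Mooij. Foundations of structural causal models with cycles and latent variables. Annals of Statistics 49, 2021.
7. S. L. Lauritzen, T. S. Richardson. Chain graph models and their causal interpretations. Journal of the Royal Statistical Society B 64, 2002.
8. U. Nodelman, C. R. Shelton, D. Koller. Continuous time Bayesian networks. UAI, 2002.
9. C. Branciard, M. Araújo, A. Feix, F. Costa, Č. Brukner. The simplest causal inequalities and their violation. arXiv:1508.01704, 2015.
10. E.-E. Tselentis, Ä. Baumeler. The Möbius game and other Bell tests for relativity. arXiv:2309.15752, 2023.
11. A. Bakshi, A. Liu, A. Moitra, E. Tang. High-temperature Gibbs states are unentangled and efficiently preparable. arXiv:2403.16850, 2024.
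12. B. T. Kiani. Sharp universal death of entanglement threshold for Pauli Hamiltonians. arXiv:2609.30149, 2026.
13. J. B. Shearer. On a problem of Spencer. Combinatorica 5, 1985.
14. A. D. Scott, A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. Journal of Statistical Physics 118, 2005.
15. D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. arXiv:1506.02494, 2015.

## 7 Appendix

### 7.1 Signed Families

A *signed family on* $B\subseteq V$ is a collection $m=(m_S)_{S\subseteq B}$ of bounded measurable functions of $x_V$. We regard $m_S(x)\nu_S(dx_S)$ as a signed kernel with input $x_{V\setminus S}$.

Write $m\succeq0$ if these kernels have the form (1), for all $S\subseteq B$ and all inputs, with a finite nonnegative measure $\rho$ and DAGs within $\mathbb G$. Only variables in $B$ have mechanisms, but their parents may lie outside $B$. Write $m\succeq m'$ if $m-m'\succeq0$. This relation is preserved by sums and nonnegative multiples. The constant family $\mathbf 1_B$ corresponds to the empty DAG, so $\mathbf 1_B\succeq0$.

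For families on disjoint sets $B$ and $B'$, define $(mm')_S=m_{S\cap B}\,m'_{S\cap B'}$.

**Product rule.** *If $m\succeq0$, $m'\succeq0$ and $m$ does not depend on $x_{B'}$, then $mm'\succeq0$.*

To see this, freeze $x_{B'}$ at any value in the kernels of $m$. This removes all edges from $B'$ to $B$. Now draw the two mixture variables independently. The union of the two DAGs is acyclic, and composing the kernels gives $mm'$.

Let $E_L$ denote integration of $x_L$ against $\nu_L$. We say that $m$ *respects* $\mathbb G$ if

$$E_Lm_S=m_{S\setminus L}\quad\text{whenever }L\subseteq S\subseteq B\text{ and no edge leads from }L\text{ to }S\setminus L.$$

Put $\hat m_D=\sum_{S\subseteq D}(-1)^{|D\setminus S|}m_S$, so that $m_S=\sum_{D\subseteq S}\hat m_D$. A function has *mass $M$ on $D$* if it can be written as

$$M\,\mathbb E_\omega\prod_{i\in D}g_{i,\omega}(x_i,x_{\mathrm{Pa}(i)}),\qquad|g_{i,\omega}|\le1,\tag{5}$$

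for some random $\omega$. Masses add under sums and differences, and a mass can always be increased.

**Lemma 1 (Breaking loops).** *Let $m$ be a signed family on $B$ that respects $\mathbb G$ and has $m_\emptyset=0$. Suppose that $\hat m_D$ has mass $M_D$ on $D$ for each nonempty $D\subseteq B$. Then $m+c\mathbf 1_B\succeq0$ whenever*

$$c\ge\sum_D\big((2+r)^{|D|}-1\big)M_D.$$

*Proof.* Fix $D$ with $M_D>0$. We use the Hoeffding decomposition

$$\hat m_D=\sum_{K\subseteq D}\hat m_{D,K},\qquad\hat m_{D,K}=E_{D\setminus K}\prod_{i\in K}(I-E_i)\,\hat m_D.$$

Fix $K$ and put $R=D\setminus K$.

*Step 1: pieces that vanish.* Let $L\subseteq R$ contain the vertices with no directed path to $K$ inside $D$. No edge leads from $L$ to $D\setminus L$. For every $S\subseteq D$ we therefore have

$$E_Lm_S=E_LE_{S\cap L}m_S=E_Lm_{S\setminus L}.$$

If $L\ne\emptyset$, the alternating sum over $S\cap L$ gives $E_L\hat m_D=0$, and so $\hat m_{D,K}=0$.

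We may thus assume $L=\emptyset$, which implies $K\ne\emptyset$. For each $j\in R$, let $j^+$ be the next vertex on a shortest directed path from $j$ to $K$ inside $D$. The edges $j\to j^+$ lie in $\mathbb G$ and form no cycle.

*Step 2: the mixture.* By the definition of $r$, there are two-valued functions $\sigma_j$ with $\int\sigma_j\,d\nu_j=0$ and $1/r\le|\sigma_j|\le1$. The mixture variable consists of the following independent objects:

- the variable $\omega$ in the representation (5) of $\hat m_D$;
- two draws $a$ and $b$ from $\nu_D$;
- signs $\xi\in\{\pm1\}^D$, uniform subject to $\prod_i\xi_i=1$.

Let $x^a$ denote $x$ with its $D$-coordinates replaced by $a$. For $i\in D$, put

$$h_i=g_{i,\omega}(x^a)\prod_{j\in R:\,j^+=i}\frac1{r\sigma_j(x_j)}.$$

Then $|h_i|\le1$, and $h_i$ does not depend on $x_i$. Define the Markov kernels

$$f_i=\begin{cases}\nu_i,&i\in B\setminus D,\\ \big(1+\xi_ih_i\sigma_i(x_i)\big)\nu_i,&i\in R,\\ \tfrac12(\delta_{a_i}+\delta_{b_i})+\tfrac12\xi_ih_i(\delta_{a_i}-\delta_{b_i}),&i\in K.\end{cases}$$

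They use only the edges $j\to j^+$ and edges of $\mathbb G$ from $V\setminus D$ into $D$. These edges form a DAG within $\mathbb G$.

*Step 3: its laws.* Expand $\prod_{i\in S}f_i$ in the signs. A product of signs over a nonempty proper subset of $D$ has mean zero. The term without signs averages to $\nu_S$. The term with all signs occurs only if $D\subseteq S$. In that term the functions $\sigma_j$ cancel, leaving

$$2^{-|K|}r^{-|R|}\prod_{i\in D}g_{i,\omega}(x^a)\prod_{i\in K}(\delta_{a_i}-\delta_{b_i})(dx_i)\;\nu_{S\setminus K}(dx_{S\setminus K}).$$

Any bounded $H$ satisfies $\mathbb E[H(a_i)(\delta_{a_i}-\delta_{b_i})]=(H-E_iH)\nu_i$. Averaging over $a_j$ for $j\in R$ applies $E_j$. The mixture therefore has densities

$$1+\frac{1_{D\subseteq S}\;\hat m_{D,K}}{2^{|K|}r^{|R|}M_D}.$$

Multiply by the denominator and sum over the surviving pairs $(D,K)$. The result is $m+c'\mathbf 1_B$, where $c'\le c$ because $\sum_{K\ne\emptyset}2^{|K|}r^{|R|}\le(2+r)^{|D|}-1$. Adding $(c-c')\mathbf 1_B$ completes the proof. ∎

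**Lemma 2 (Absorption).** *Let $C\subseteq V$ and $0<\mu<1$. For each $U\subseteq C$, let $q^U$ be a signed family on $U$, with $q^\emptyset=1$. Suppose that for all $i\in U\subseteq C$ there is a finite expansion*

$$q^U=\mathbf 1_{\{i\}}\,q^{U\setminus\{i\}}+\sum_\gamma m^\gamma q^{U\setminus B_\gamma}.\tag{6}$$

*Here $i\in B_\gamma\subseteq U$, and $m^\gamma$ is a family on $B_\gamma$ that does not depend on $x_{U\setminus B_\gamma}$. Suppose also that there are $c_\gamma\ge0$ with*

$$m^\gamma+c_\gamma\mathbf 1_{B_\gamma}\succeq0,\qquad\sum_\gamma c_\gamma\mu^{1-|B_\gamma|}\le1-\mu.$$

*Then $q^C\succeq0$.*

*Proof.* We show by induction on $|U|$ that

$$q^U\succeq\mu\,\mathbf 1_{\{i\}}q^{U\setminus\{i\}}\succeq0\quad\text{for all }i\in U.$$

The second inequality follows from the induction hypothesis and the product rule. Removing the elements of $B_\gamma\setminus\{i\}$ one at a time, the same two facts give

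$$\mathbf 1_{\{i\}}q^{U\setminus\{i\}}\succeq\mu^{|B_\gamma|-1}\mathbf 1_{B_\gamma}q^{U\setminus B_\gamma}.$$

The product rule also gives $(m^\gamma+c_\gamma\mathbf 1_{B_\gamma})q^{U\setminus B_\gamma}\succeq0$. Hence

$$m^\gamma q^{U\setminus B_\gamma}\succeq-c_\gamma\mu^{1-|B_\gamma|}\,\mathbf 1_{\{i\}}q^{U\setminus\{i\}}.$$

Substituting into (6) proves the first inequality. ∎

We now apply Lemma 1 to the pieces of an SEM. Given a term $(j,A_j)$ for each $j\in D$, write

$$\det\nolimits_D=\det\big(\partial_k\phi_{j,A_j}/n_j\big)_{j,k\in D}.$$

**Lemma 3.** *Let $\emptyset\ne D\subseteq B$ and $m_S=1_{D\subseteq S}\det_D$. Then*

$$m+(3^{|D|}-1)\Big(\prod_{j\in D}w_{j,A_j}\Big)\mathbf 1_B\succeq0.$$

*Proof.* The only possibly nonzero coefficient is $\hat m_D=\det_D$. By the Leibniz formula, it has mass $\prod_jw_{j,A_j}$. Since $r=1$, it remains to show that $m$ respects $\mathbb G$.

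Let $q'$ denote the densities (2) of the SEM that keeps only the chosen terms. Expansion in principal minors gives $q'_S=\sum_{D'\subseteq S}\det_{D'}$ for $S\subseteq D$. Every $q'_S$ integrates to one over $x_S$. Inclusion–exclusion therefore gives $E_{D'}\det_{D'}=0$ for every nonempty $D'\subseteq D$.

Now let $L\subseteq S$ have no edge into $S\setminus L$. There are three cases.

1. If $D\not\subseteq S$, then $m_S=m_{S\setminus L}=0$.
2. If $D\subseteq S\setminus L$, then $m_S=m_{S\setminus L}$, and this function does not depend on $x_L$.
3. Otherwise $D\subseteq S$ and $D\cap L\ne\emptyset$. The terms of $D\setminus L$ do not involve $x_L$, so $\det_D=\det_{D\setminus L}\det_{D\cap L}$, and the first factor does not depend on $x_L$. Thus $E_Lm_S=0=m_{S\setminus L}$. ∎

### 7.2 Proofs for Weak Feedback

**Proof of Theorem 1.** Fix a strongly connected component $C$ that contains a cycle. For $U\subseteq C$, let $q^U=(q_S)_{S\subseteq U}$, with $q_S$ as in (2). We verify the hypotheses of Lemma 2.

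*The expansion.* A *choice* either leaves each $j\in U$ blank or assigns it a term $(j,A_j)$. Let $D$ be the set of non-blank variables. The determinant is linear in each row, so

$$q_S=\sum_{\text{choices}}1_{D\subseteq S}\det\nolimits_D.$$

Fix $i\in U$. Given a choice, let $B$ be the smallest set that contains $i$ and contains $A_j\cap U$ for every non-blank $j\in B$. Let $\gamma$ be the restriction of the choice to $B=B_\gamma$.

The terms of $\gamma$ do not involve $x_{U\setminus B}$, so $\det_D=\det_{D\cap B}\det_{D\setminus B}$. For fixed $\gamma$, the choice on $U\setminus B$ is unrestricted, and summing over it gives $q^{U\setminus B}$. The choices that leave $i$ blank contribute $\mathbf 1_{\{i\}}q^{U\setminus\{i\}}$. We obtain (6) with

$$m^\gamma_S=1_{D\cap B\subseteq S}\det\nolimits_{D\cap B}.$$

By Lemma 3, we may take $c_\gamma=\prod_{j\in D\cap B}3w_{j,A_j}$.

*The count.* Define a *tree rooted at* $j$ recursively. It consists of a term $(j,A)$ and, for each $k\in A$, either nothing or a tree rooted at $k$. All trees are finite.

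Run a depth-first search from $i$ through the terms of $\gamma$. Skip variables that are blank, outside $U$ or already visited. This produces a tree that contains each term of $\gamma$ once and determines $\gamma$.

Set $\delta=1/(2d+1)$ and $\mu=1-\delta$, so that $(1+\delta)/\mu=1+1/d$. Give a term the value $3\mu^{-|A|}w_{j,A}$, and give a tree the product of the values of its terms. Since $|B_\gamma|-1\le\sum_j|A_j|$, the tree of $\gamma$ has value at least $c_\gamma\mu^{1-|B_\gamma|}$.

The trees rooted at any one variable, with all terms owned by variables in $C$, have total value at most $\delta$. This follows by induction on the height, because (3) says that

$$\sum_A3\mu^{-|A|}w_{j,A}(1+\delta)^{|A|}\le\delta.$$

Lemma 2 now gives $q^C\succeq0$. The measure $\rho$ has total mass $q_\emptyset=1$.

*The whole graph.* The SEM is solved one strongly connected component at a time, in topological order. Use independent mixture variables for the cyclic components, and keep all other mechanisms. The union of the DAGs is acyclic, and composing the kernels gives (1).

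For the last claim, it suffices that $(1+1/d)^d(6d+3)\le18d$. Direct evaluation gives this for $d\le4$. For $d\ge5$, it follows from $e(6d+3)\le18d$. ∎

**Proof of Corollary 1.** Let $\nu_i$ be the law of $e_i$. A parentless variable needs no term, because we can absorb the constant $g_i$ into $\nu_i$. Otherwise use the single term $\phi=N_i(x_i-g_i)-N_i(x_i)$.

Put $a=\sup|g_i|$ and $b=\sum_j\sup|\partial_jg_i|$. The ratio $n_i(x_i-g_i)/n_i(x_i)$ lies in $[e^{-a},e^a]$. The weight is therefore at most

$$e^a-1+e^ab\le e^{a+b}-1\le\frac1{19d-1}\le\frac1{18d}.\qquad∎$$

**Proof of Theorem 2.** Let $\alpha\in(0,1/2]$ bound the strength, with $\alpha\le1/4$ in (a) and $\alpha<1/2$ in (c).

*Reduction to one cycle.* Independently for each $i$, select the term $(i,\{j\})$ with probability $w_{i,\{j\}}/\alpha$ and multiply it by $\alpha/w_{i,\{j\}}$. Select no term with the remaining probability. Each row in (2) keeps its mean, and the rows are independent. The original system is therefore the average of the selected systems.

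In a selected system, every variable has at most one parent. Its cycles are thus disjoint and have no incoming edges. By the product rule, it suffices to treat a single cycle $C$ of length $\ell$ whose weights all equal $\alpha$.

*The cycle.* Let $\phi_i$ be the selected term of $i$, and put $\theta_i=\partial_i\phi_i/n_i$. Then $|\theta_i|\le\alpha$ and $E_i\theta_i=0$. For $D\subsetneq C$, the matrix defining $\det_D$ is triangular in a suitable order. Hence

$$q_S=\sum_{D\subseteq S,\ D\ne C}\ \prod_{i\in D}\theta_i\;+\;1_{S=C}\det\nolimits_C.\tag{7}$$

For $H\subsetneq C$, the family $P^H_S=\prod_{i\in S\cap H}(1+\theta_i/\alpha)$ is a DAG model within $\mathbb G$. For $H\subseteq C$, define

$$\pi_H=\alpha^{|H|}\big[(1-\alpha)^{\ell-|H|}-(-\alpha)^{\ell-|H|}\big].$$

These weights come from inclusion–exclusion, as does Shearer's extremal measure [13]. We have $\pi_C=0$, and $\pi_H\ge0$ because $\alpha\le1/2$. The binomial theorem gives $\sum_{H\supseteq D}\pi_H=\alpha^{|D|}$ for every $D\ne C$. Thus $\pi$ is a probability distribution, and $\sum_H\pi_HP^H_S$ equals the first sum in (7).

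This proves (b), since $S\ne C$ in a loop-opening experiment.

In a phase network, every row of the matrix defining $\det_C$ sums to zero. Hence $\det_C=0$, which proves (c).

For (a), note that $P^\emptyset=\mathbf 1_C$ and

$$\pi_\emptyset\ge(1-\alpha)^\ell-\alpha^\ell\ge(3^\ell-1)\alpha^\ell.$$

By Lemma 3, the last term in (7) plus $\pi_\emptyset\mathbf 1_C$ is $\succeq0$. Hence $q\succeq0$. ∎

**Proof of Theorem 3.** On finite state spaces, every kernel is a mixture of deterministic functions. The mixtures of DAGs within $\mathbb G$ therefore form a polytope, which is closed under averages and limits. We may thus fix the schedule.

*The expansion.* Give each variable one *slot* for its initial value and one for each update. Call its last slot *final*. If $u$ is an update of $i$, the pair $(u,A)$ has *support* $A\cup\{i\}$. It *reads* the latest slot strictly before $u$ of each variable in its support.

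The density $q_S$ is the integral of $\prod_u(1+\sum_A\theta_{u,A})$, where $u$ ranges over the updates of free variables. Every slot of a variable $j\notin S$ holds $x_j$, and so does the final slot of a variable $j\in S$. The remaining slots are integrated against their reference laws.

Expand the product. A summand vanishes if one of its slots is neither final nor read by another of its pairs, because $\theta_{u,A}$ has mean zero in the new value. Call the remaining sets of pairs *diagrams*. For a diagram $\gamma$, let $D$ be the set of variables whose updates it uses, and let $B=B_\gamma$ be the union of its supports. Its summand defines a family on $B$:

$$m^\gamma_S=1_{D\subseteq S}\int\prod_{(u,A)\in\gamma}\theta_{u,A}.$$

This family depends only on $x_B$.

Link two pairs when their supports meet. The connected components of a diagram are diagrams, and its summand is the product of theirs. Conversely, a union of diagrams with disjoint supports is a diagram. Let $q^U$ be the sum over diagrams supported in $U$, each extended to $U$ by constant factors, so that $q^V=q$. Separating the component whose support contains $i$ gives (6), with $\gamma$ ranging over connected diagrams.

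*The cost of a diagram.* We check that $m^\gamma$ respects $\mathbb G$. Let $L\subseteq S\subseteq B$ have no edge into $S\setminus L$. If $D\not\subseteq S$, both sides of the required identity vanish. If $D\subseteq S\setminus L$, then $L=\emptyset$, since each vertex of $B\setminus D$ has a child in $D$.

Otherwise, take a latest update $u$ in $\gamma$ among those that belong to $L$. A pair reading $u$ would be later and would also belong to $L$, so no such pair exists. Thus $u$ is final, and integrating its value gives $E_Lm^\gamma_S=0=m^\gamma_{S\setminus L}$.

Let $W$ be the product of the weights in $\gamma$. The coefficient $\hat m^\gamma_{D'}$ vanishes unless $D\subseteq D'$. In that case it is a signed sum of $2^{|D'\setminus D|}$ functions $m^\gamma_S$. Each has mass $W$ on $D'$, with $\omega$ listing the integrated slots. Furthermore,

$$\sum_{D\subseteq D'\subseteq B}(2+r)^{|D'|}2^{|D'\setminus D|}W=(2+r)^{|D|}(5+2r)^{|B\setminus D|}W.$$

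By Lemma 1, we may take $c_\gamma$ to be the product, over the pairs of $\gamma$, of

$$v_{i,A}=3r(7r)^{|A|}w_{i,A}.$$

*Counting trees.* Define trees as in the proof of Theorem 1, but allow a subtree at each $k\in A\cup\{j\}$. For a tree $\tau$, let $v_\tau$ be the product of the $v_{j,A}$ over its terms. Let $\bar\tau$ be the union of their supports. Then $|\bar\tau|-1$ is at most the sum of the sizes $|A|$.

Give a term the value $2^{|A|}v_{i,A}$. Condition (4) implies, for every $j$,

$$\sum_{(i,A):\,j\in A\cup\{i\}}(6/5)^{|A|+1}\,2^{|A|}v_{i,A}\le\frac15.\tag{8}$$

By induction on the height, the trees with a given root have total value at most $1/5$.

A tree with $j\in\bar\tau$ contains a chain of $k\ge1$ terms that starts at a term whose support contains $j$ and ends at the root. Each later term in the chain has a support containing the variable that owns the previous term. Summing over the subtrees attached to the chain costs at most $(6/5)^{|A|+1}$ per term. Applying (8) $k$ times gives

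$$\sum_{\tau:\,j\in\bar\tau}2^{|\bar\tau|-1}v_\tau\le\sum_{k\ge1}5^{-k}=\frac14.\tag{9}$$

*Counting diagrams.* Visit the final slots used by a diagram in a fixed order. From each, run a depth-first search along the reads, skipping slots that are unused or already visited. Every pair is reached, because it is final or is read by a later pair. We obtain a set of trees with distinct roots. This set determines the diagram, since the schedule is fixed. If the diagram is connected, the supports of its trees form a connected hypergraph, and $|B_\gamma|-1\le\sum_\tau(|\bar\tau|-1)$.

Give a set of trees the value $\prod_\tau(3/2)^{|\bar\tau|-1}v_\tau$. Let $Y_n(i)$ be one plus the total value of the connected sets of at most $n$ trees whose support contains $i$. We claim that $Y_n(i)\le4/3$, which is clear for $n=0$.

Remove the trees that contain $i$ from such a set. Each remaining component has fewer than $n$ trees and meets a removed tree at some variable other than $i$. Distinct components use distinct variables. Induction and (9) give

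$$Y_n(i)\le\prod_{\tau:\,i\in\bar\tau}\Big(1+(3/2)^{|\bar\tau|-1}(4/3)^{|\bar\tau|-1}v_\tau\Big)\le e^{1/4}<\frac43.$$

Hence $\sum_\gamma c_\gamma(3/2)^{|B_\gamma|-1}\le1/3$, and Lemma 2 applies with $\mu=2/3$. ∎

### 7.3 Proofs for Detecting Feedback

**Proof of Proposition 1.** Given $T=t$, a contrast is at most one, and it vanishes unless $A\subseteq\mathrm{Pa}_t(i)$. Thus $\Delta_i(A)\le P(A\subseteq\mathrm{Pa}_T(i))$. A DAG contains at most $\ell-1$ edges of a cycle of length $\ell$, which gives (a). At most one member of $B$ can have all the other members as parents, which gives (b). ∎

**Proof of Theorem 4.** (a) Take the complete directed graph on $d+1$ variables. Use the logistic reference law, with distribution function $N$ and density $n=N(1-N)$. For $\eta>0$, put

$$\chi(x)=\int_{-\infty}^x\tanh(y/\eta)\,n(y)\,dy.$$

The integrand is odd, so $|\chi|\le\min(N,1-N)\le2n$. Choose $\beta\in(\frac1{d+1},\alpha)$ and give each variable the single term

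$$\phi_i=\beta\,\chi(x_i)\prod_{j\ne i}\tanh(\eta x_j).$$

The strength is at most $\beta(1+2d\eta)$. With $h=\mathrm{sign}$ and $x_j^\pm=\pm z$, we have

$$\Delta_i(V\setminus\{i\})=\beta\tanh^d(\eta z)\int|\tanh(y/\eta)|\,n(y)\,dy.$$

Take $\eta$ small and then $z$ large. The strength is then below $\alpha$, and every contrast exceeds $1/(d+1)$. This violates Proposition 1(b).

(b) Choose a periodic, continuously differentiable $\psi$ with $|\psi'|\le\alpha$, $\psi'(y+\frac12)=-\psi'(y)$ and $\int_0^1|\psi'|>\frac12$. Let

$$X_1=\varepsilon_1+\psi(X_2-X_1),\qquad X_2=\varepsilon_2+\psi(X_2-X_1).$$

Each equation alone has a unique solution, since $\alpha<1$. The pair has one as well, since it forces $X_2-X_1=\varepsilon_2-\varepsilon_1$.

The two mechanisms have densities $1\pm\psi'(x_2-x_1)$. Use antipodal values of the parent, and let $h$ be the sign of the difference between the resulting densities. Both contrasts equal $\int_0^1|\psi'|$, which violates Proposition 1(a).

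(c) For an edge $j\to i$ on a cycle, take $h=\mathrm{sign}$ and $x_j^\pm=\pm z/b_{ij}$. The contrast tends to one as $z\to\infty$. The sum along the cycle tends to $\ell$, which violates Proposition 1(a). ∎

**Proof of Proposition 2.** Fix a DAG $\mathbb G_0$ and a topological order of it. In loop $l$, leave the earlier variable $X_{i_l}$ free. Set the later variable to one of its two contrast values according to an independent uniform sign $s_l$. Put

$$Z=\prod_{l=1}^k\big(1-s_lh_l(X_{i_l})\big)\ge0.$$

In the true system, $\mathbb EZ=(1-\Delta)^k$.

In a component with graph $\mathbb G_0$, the last intervened variable affects no free variable. Averaging over its sign removes its factor from $Z$. Repeating the argument for the remaining factors gives $\mathbb EZ=1$ in that component. Hence $P(\mathbb G^T=\mathbb G_0)\le(1-\Delta)^k$ for every $\mathbb G_0$. ∎

**Proof of Theorem 5.** (a) Write each kernel as a measurable function of $T$, the parents and an independent error. Fix $T$ and the errors. In a topological order, each $X_i$ equals $s_i$ plus a function of earlier coordinates. The map $s\mapsto X_S$ is thus a composition of shears, so it preserves Lebesgue measure by Fubini's theorem. Averaging over $T$ and the errors proves the claim.

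(b) Fix the errors. The shifted equations form a contraction, so $x_S\mapsto s=x_S-g_S(x,\varepsilon)$ is a continuously differentiable bijection of $\mathbb R^S$. Its Jacobian is $I-J_{SS}(x,\varepsilon)$, where $J_{ij}=\partial_jg_i$. The determinant is positive by diagonal dominance. A change of variables and Tonelli's theorem give

$$\Lambda_S(W)=\int_W\mathbb E\det\big(I-J_{SS}(x,\varepsilon)\big)\,dx_S.$$

For fixed $x$, the rows are independent, so the expectation equals $\det(I-\bar J_{SS}(x))$.

Finally, suppose that the nonzero entries of $\bar J(x)$ form a cycle. Let $S$ be the vertex set of a shortest one. This cycle has no chords, so $\det(I-\bar J_{SS}(x))$ equals one minus the product of the entries along it. The determinant therefore differs from one at $x$. It is continuous by dominated convergence, so $\Lambda_S$ is not Lebesgue measure. Part (a) now excludes every mixture of DAGs. ∎
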